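\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Private Fine-Tuning Without Width:\\ Multilevel Random Projections and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that the sample cost of privately fine-tuning a deep network is governed by stable rank, and not by width. Consider a depth-$L$ backbone with Lipschitz activations and layers of stable rank at most $s$. Allow each layer an update of normalised squared Frobenius norm at most $r\le s$. We give a pure $\eps$-differentially private learner that competes with the best updated network at spectrally normalised margin $\rho$ using $\widetilde O(L^3rs/(\rho^2\eps))$ examples. The widths and the input dimension do not appear, even inside logarithms. The case of a zero backbone answers a COLT 2022 open question of Bassily, Mohri and Suresh, up to logarithmic factors and a polynomial factor in the depth. We also prove that the bound is nearly optimal in $r,s,\rho$ and $\eps$ jointly. For every $\eta>0$, some constant-depth ReLU backbone requires $\Omega(rs^{1-\eta}/(\rho^2\eps))$ examples, and a polynomial dependence on $s$ persists under approximate privacy. Our learner is improper and takes exponential time.
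\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} makes large models expensive to train, because the standard error bounds grow with the number of trainable parameters. Low-rank adaptation (LoRA) \cite{LoRA} reduces that number by freezing a public backbone and training a low-rank update of each layer. Hu, D\"ungler, Sch\"olkopf and Sanyal \cite{HDSS} ask whether such methods also lower the cost of privacy. They model a LoRA step as multiplication by a Wishart matrix, and show that this projection improves the privacy guarantee at a fixed noise level. A projection also distorts the model, so the underlying question remains: \emph{how much data does private fine-tuning need to reach a given accuracy, and must that amount grow with the size of the network?}

For a linear head it need not. One frozen random projection gives a dimension-free margin guarantee \cite{NUZ,BMS}. For deep networks the same method removes only one side of each weight matrix, since a rank-$r$ adapter still has $r$ parameters per neuron. The private margin bound of Bassily, Mohri and Suresh \cite{BMS} accordingly has a complexity term proportional to the width. They posed its removal as an open problem \cite{BMSopen}.

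Projecting both sides of every matrix removes the width at a high price. Accuracy $\rho$ needs rank about $\rho^{-2}$ on each side, hence $\rho^{-4}$ parameters. We recover the optimal $\rho^{-2}$ by using many ranks at once.

\begin{defn}[Multilevel projection]\label{def:ml}
Let $U$ be a matrix and $\zeta$ a random vector with $\E[U\zeta\zeta^\top]=U$. Let $h^0,\dots,h^i$ be approximations of a vector $h$, and put $h^{-1}=0$. The level-$i$ estimate of $Uh$ with base rank $b$ is
\[
\sum_{k=0}^{i}UM_k\,(h^k-h^{k-1}),
\]
where the $M_k$ are independent and $M_k$ is the average of $b\,4^{i-k}$ independent copies of $\zeta\zeta^\top$.
\end{defn}

For Gaussian $\zeta$ and $i=0$ this is the Wishart projection of \cite{HDSS}. The telescoping sum comes from multilevel Monte Carlo \cite{Giles}, and Daniely and Granot \cite{DG24} used a related chaining argument for two-layer networks without privacy. Nesting such estimates independently loses a logarithmic factor in every layer, and these losses multiply. We let all neurons and all levels of a layer share their samples. The costs of the layers then add, and errors propagate through spectral norms only.

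Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item We construct a small, data-independent random architecture that approximates every norm-bounded fine-tuning of a given backbone (Theorem~\ref{thm:rep}).
\item We obtain a pure-DP margin guarantee with no dependence on width or input dimension (Theorem~\ref{thm:main}). It covers the networks of \cite{BMSopen} (Corollary~\ref{cor:bms}).
\item We prove a nearly matching lower bound against all pure-DP learners, and a polynomial lower bound under approximate DP (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the learning problem. Sections~\ref{sec:upper} and~\ref{sec:lower} present the upper and lower bounds, and Section~\ref{sec:disc} discusses earlier work and what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The stable rank of $W$ is $\|W\|_F^2/\|W\|^2$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

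\begin{defn}[Differential privacy]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\eps\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one example. It is $\eps$-DP, or pure DP, if $\delta=0$.
\end{defn}

Examples are pairs $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. The input $x$ may itself be the output of any frozen feature extractor. For a classifier $h$ and a real function $f$, set
\[
\err_\cD(h)=\Pr_\cD[h(x)\ne y],\qquad \err^\gamma_\cD(f)=\Pr_\cD[yf(x)<\gamma].
\]
A subscript $S$ denotes the same quantities on the sample $S$.

\begin{lem}[Exponential mechanism \cite{MT}]\label{lem:em}
Let $\cH$ be a finite set of classifiers and $|S|=n$. Drawing $h\in\cH$ with probability proportional to $\exp(-\eps n\err_S(h)/2)$ is $\eps$-DP. With probability at least $1-\beta$, the output satisfies $\err_S(h)\le\min_{\cH}\err_S+2\log(|\cH|/\beta)/(\eps n)$.
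\end{lem}

\paragraph{Fine-tuning a backbone.}
Let $\psi:\R\to\R$ be $1$-Lipschitz with $\psi(0)=0$, applied coordinatewise. For matrices $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$ with $d_L=1$, put
\[
f_W(x)=W_L\psi\bigl(W_{L-1}\cdots\psi(W_1x)\bigr).
\]
A \emph{backbone} is a public tuple $W^0=(W^0_1,\dots,W^0_L)$. Fix $\kappa_\ell>0$ and integers $r_\ell\ge0$ and $s_\ell\ge\max\{1,r_\ell\}$ such that $\|W^0_\ell\|\le\kappa_\ell$ and $\|W^0_\ell\|_F^2\le s_\ell\kappa_\ell^2$. The fine-tuned networks are
\[
\cF=\bigl\{f_{W^0+\Delta}:\ \|W^0_\ell+\Delta_\ell\|\le\kappa_\ell\ \text{ and }\ \|\Delta_\ell\|_F^2\le r_\ell\kappa_\ell^2\ \text{ for all }\ell\bigr\}.
\]
A frozen layer has $r_\ell=0$. A rank-$r$ LoRA update obeying the spectral constraint is covered by $r_\ell=4r$. Full-rank updates are allowed too. For a margin $0<\gamma\le\prod_\ell\kappa_\ell$, define
\begin{equation}\label{eq:D}
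\rho=\frac{\gamma}{\prod_\ell\kappa_\ell},\qquad
Q=\sum_{\ell=1}^L r_\ell(s_{\ell-1}+s_{\ell+1}),\qquad
D=\frac{L^2Q}{\rho^2}\log^4\frac{2LQ}{\rho},
\end{equation}
where $s_0=s_{L+1}=1$. We assume $Q\ge1$, since otherwise $\cF$ is a single function.

\section{Width-Free Private Fine-Tuning}\label{sec:upper}

\subsection{Main Theorem}

\begin{thm}[Private margin guarantee]\label{thm:main}
For every class $\cF$ as above, every $n$, and all $\eps,\beta\in(0,1]$, there is an $\eps$-DP learner with the following property. Let $\cD$ be any distribution, $S\sim\cD^n$, and $e^*=\min_{f\in\cF}\err^\gamma_S(f)$. With probability at least $1-\beta$, the output $h$ satisfies
\[
\err_\cD(h)\le e^*+C\sqrt{\frac{e^*D\log(2n/\beta)}{n}}+C\,\frac{D\log(2n/\beta)}{\eps n}.
\]
\end{thm}

Thus $\widetilde O(D/\alpha^2+D/(\alpha\eps))$ examples suffice for excess error $\alpha$. The theorem rests on an approximation result that involves no data.

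\begin{thm}[A universal random architecture]\label{thm:rep}
There is a random finite set $\cG$ of functions, with $\log|\cG|\le CD$, whose law depends only on $W^0$, $\psi$, $(\kappa_\ell,r_\ell,s_\ell)_\ell$ and $\gamma$, such that the following holds. For every $f\in\cF$ there is a random $g\in\cG$, jointly distributed with $\cG$, for which
\[
\Pr\bigl[|g(x)-f(x)|\ge\gamma\bigr]\le\tfrac14\qquad\text{for every }\|x\|\le1.
\]
\end{thm}

Taking $W^0=0$, $\kappa_\ell=\Lambda$ and $r_\ell=s_\ell=1$ gives $Q=2L$ and the following case.

\begin{cor}[Frobenius-bounded networks]\label{cor:bms}
For depth-$L$ networks of arbitrary widths with $\|W_\ell\|_F\le\Lambda$, there is an $\eps$-DP learner that with high probability satisfies
\[
\err_\cD(h)\le\min_f\err^\gamma_S(f)+\widetilde O\left(\frac{L^{3/2}\Lambda^L}{\gamma\sqrt n}+\frac{L^3\Lambda^{2L}}{\gamma^2\eps n}\right).
\]
The hidden logarithms involve only $n$, $L$, $\Lambda^L/\gamma$ and the failure probability.
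\end{cor}

\subsection{Proof Sketch}

Rescale so that $\kappa_\ell=1$. We maintain estimates of each layer at levels $i=0,\dots,K$, where $2^{-K}\approx\rho$. The level-$i$ estimate has root-mean-square Euclidean error about $2^{-i}$. To pass to the next layer we apply Definition~\ref{def:ml} separately to $W^0_\ell$ and $\Delta_\ell$, with base ranks $Bs_\ell$ and $Br_\ell$. The vector $\zeta$ is Gaussian at the input. In hidden layers it is a rescaled random coordinate vector, so it selects a neuron.

\medskip\noindent\textbf{Error.} The difference between levels $k$ and $k-1$ has squared norm about $4^{-k}$, and it is projected with rank proportional to $4^{i-k}$. Each $k$ therefore contributes variance about $4^{-i}/B$. The conditional mean telescopes, so the inherited error is multiplied only by $\|W_\ell\|\le1$. With $B\approx LK$, the total squared error over all layers is at most $4^{-i}$.

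\medskip\noindent\textbf{Size.} Only the sampled neurons need to be evaluated. The number of level-$k$ neurons is proportional to $4^{K-k}$, and the number of inputs to each is proportional to $4^k$. Each level thus has about $4^K\approx\rho^{-2}$ edges, times the two base ranks. The wiring does not depend on $\Delta$. Neurons sampled for the backbone are public, so the edges between them are frozen. The remaining edges give the factor $Q$.

The learner applies the exponential mechanism to majority votes of $O(\log(2n/\beta))$ independent copies of this architecture.

\subsection{Comparison with Existing Bounds}

For networks of width $N$, the private bound of \cite{BMS} has a complexity term of order $N(2\Lambda)^{2L}/\gamma^2$, up to logarithms. Corollary~\ref{cor:bms} replaces $N4^L$ by $L^3$. Theorem~\ref{thm:main} goes further in two respects. It allows a pretrained backbone, and it uses the product of spectral norms in place of the product of Frobenius norms. When the layers have stable rank $s$, the second change replaces a factor $s^{L-1}$ by $s^2$.

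The result is informative without privacy as well. The spectral margin bound of \cite{NBS} has complexity term $\widetilde O(L^2\rho^{-2}\sum_\ell Ns_\ell)$. With $W^0=0$ and $r_\ell=s_\ell$, our $D$ has the same form, with $N$ replaced by the stable ranks of the adjacent layers.

\section{Negative Results: Stable Rank Is Necessary}\label{sec:lower}

Since the backbone is public, one might hope to pay only for the update. This is impossible, even when a single layer is adapted.

\subsection{Main Theorem}

\begin{thm}[Lower bound]\label{thm:lower}
For every $\eta\in(0,1/2)$ there are integers $L,s_*$ and constants $\alpha,c,\rho_0\in(0,1)$ with the following property. Let $s\ge s_*$ and $1\le r\le s$ be integers, let $0<\rho\le\rho_0$, and let $0<\eps\le1$. There is a depth-$L$ ReLU backbone, with $\kappa_\ell=1$ and $s_\ell=s$ for $1\le\ell\le L$, $r_1=r$, and $r_\ell=0$ for $\ell>1$, such that any learner that uses $n$ examples and satisfies
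\[
\E\,\err_\cD(h)\le\inf_{f\in\cF}\err^\rho_\cD(f)+\alpha\qquad\text{for all }\cD
\]
obeys these bounds:
\begin{enumerate}[label=(\alph*)]
\item if it is $\eps$-DP, then $n\ge c\,rs^{1-\eta}/(\rho^2\eps)$;
\item if it is $(\eps,\delta)$-DP with $\delta\le\eps^2\rho^2/(rs)$, then $n\ge c\,rs^{1/2-\eta}/(\rho^2\eps)$.
\end{enumerate}
The learner may output any classifier. For $\rho=\rho_0$, the bounds hold even if $\cF$ is restricted to updates of rank at most $r$.
\end{thm}

For this class, Theorem~\ref{thm:main} gives $n=\widetilde O(rs/(\rho^2\eps))$. Under pure DP, the two bounds therefore agree up to logarithms and the factor $s^\eta$.

\subsection{Proof Sketch}

A ReLU network with bounded spectral norms can multiply a vector of moderate entries by a vector of signs. Alternating this operation with a fixed orthogonal matrix, the backbone computes the $k$-fold Forrelation function \cite{AA,Tal,BS} on $ks$ bits. The update stores about $r/\rho^2$ secret sign masks, and each input selects the mask that is applied to it.

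The label is correlated with Forrelation of the unmasked input, but has very small correlation with any single parity. Hypercontractivity then shows that a useful classifier must hold about $s^{1-1/k}$ bits of information on a typical mask. A pure-DP learner reveals at most $\eps n$ nats in total, which gives (a). For (b), we bound the Fisher information of the learner and apply a logarithmic Sobolev inequality.

\section{Discussion and Open Questions}\label{sec:disc}

\textbf{Related works.} Hu et al.\ \cite{HDSS} use the randomness of a projection to amplify privacy. Our projections may be published, and they serve only to shrink the hypothesis class, as in \cite{NUZ,BMS}. Passing from a small random class to a private learner is the method of Beimel, Nissim and Stemmer \cite{BNS}. Feldman and Xiao \cite{FX} related it to one-way communication. No general transfer principle gives Theorem~\ref{thm:main} from non-private bounds: margin classes are partial concept classes, and for those even online learnability does not imply private learnability \cite{MSY}.

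Without privacy, width-free bounds are known in terms of products of Frobenius norms \cite{GRS,MS}. The spectral bound of \cite{BFT} allows reference matrices, but uses a $(2,1)$-norm that can grow with the width. Hsu et al.\ \cite{HJTW} sample neurons at a single scale and obtain a stable-rank bound with rate $n^{-1/4}$. The closest techniques are those of Daniely and Granot, who compress constant-depth networks with smooth activations \cite{DG19} and two-layer networks with Lipschitz activations \cite{DG24}. Sampling columns by squared length is due to \cite{FKV}.

The lower bound adapts the Forrelation distributions of \cite{Tal,BS}. Masking Forrelation by signs appears in \cite{GRT}, and the Fourier argument follows \cite{GKKRW}. The Fisher information estimate is a version of the score attack \cite{CWZ}.

\medskip\noindent\textbf{Discussion.} Our results concern sample complexity only. Like the network learner of \cite{BMS}, ours takes exponential time. Its output is a vote of sparse networks and does not have the form $f_{W^0+\Delta}$. Whether noisy gradient descent trains the multilevel architecture well is open. We have not determined the optimal power of $L$, and we do not treat attention layers. Under approximate DP, the optimal exponent of $s$ lies between $1/2$ and $1$.

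\appendix
\section{Mathematical Preliminaries}

For a random vector $X$, write $\rms X=(\E\|X\|^2)^{1/2}$. A \emph{Gaussian probe} is a vector $\zeta\sim\mathcal N(0,I)$. A \emph{column probe} for $U$ is $\zeta=e_J/\sqrt{p_J}$, where $J$ has law $p_j=\|Ue_j\|^2/\|U\|_F^2$. If $U=0$, we take $p$ uniform.

\begin{lem}[Probes]\label{lem:probe}
Both kinds of probe satisfy, for every vector $h$,
\[
\E[U\zeta\zeta^\top]=U,\qquad \E[\zeta\zeta^\top]\preceq I,\qquad \E\|U\zeta\zeta^\top h\|^2\le3\|U\|_F^2\|h\|^2.
\]
\end{lem}
\begin{proof}
For a Gaussian probe, $\E\zeta\zeta^\top=I$ and the last expectation equals $\|U\|_F^2\|h\|^2+2\|Uh\|^2$. For a column probe, $\E\zeta\zeta^\top$ projects onto the coordinates with $p_j>0$, and the other columns of $U$ vanish. The last expectation is then $\sum_{p_j>0}\|Ue_j\|^2h_j^2/p_j\le\|U\|_F^2\|h\|^2$.
\end{proof}

For $\eta\in(0,1)$, put $t_m=(1+\eta)^m-1$ for $m\ge0$. The points $\pm t_m$ divide $\R$ into cells. An \emph{$\eta$-zigzag} is a continuous function that vanishes at $0$ and has slope $1$ or $-1$ on each cell. For $M\ge2$, only $O(\eta^{-1}\log M)$ cells meet $[-M,M]$.

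\begin{lem}[Quantising an activation]\label{lem:zig}
For every $1$-Lipschitz $g$ with $g(0)=0$, some $\eta$-zigzag $[g]_\eta$ satisfies $|[g]_\eta(a)-g(a)|\le2\eta(1+|a|)$ for all $a$.
\end{lem}
\begin{proof}
We build the zigzag $\phi$ on $a\ge0$; the other side is symmetric. Let $b_m=t_{m+1}-t_m=\eta(1+t_m)$, which increases with $m$. Suppose $|\phi(t_m)-g(t_m)|\le b_m$. Then $|g(t_{m+1})-\phi(t_m)|\le2b_m$. Choosing the slope that points toward $g(t_{m+1})$ gives $|\phi(t_{m+1})-g(t_{m+1})|\le b_m$. Since $\phi-g$ is $2$-Lipschitz, the error inside the cell is at most $2b_m$.
\end{proof}

The lower bound uses three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $f:\{\pm1\}^m\to\R$ and $t\in[0,1]$, we have $\sum_St^{|S|}\hat f(S)^2\le(\E|f|^{1+t})^{2/(1+t)}$ \cite{OD}.
\item A uniform unit vector $w\in\R^N$ has $\Pr[|w_1|>t]\le2e^{-Nt^2/2}$. An $a\times b$ matrix of independent uniform signs has expected spectral norm at most $C(\sqrt a+\sqrt b)$ \cite{Ver}.
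\item Under the uniform law on $[-\frac12,\frac12]^m$, every smooth positive $p$ satisfies $\E[p\log p]-\E p\log\E p\le\E[\|\nabla p\|^2/p]$. This follows from the Gaussian inequality of \cite{Gross}, because the Gaussian distribution function is $1$-Lipschitz.
\end{enumerate}

\section{Proofs for Width-Free Fine-Tuning}

\paragraph{Notation and setup.}
Put $\pi_\ell=\kappa_1\cdots\kappa_\ell$. Divide layer $\ell$ by $\kappa_\ell$, and replace its activation by $\psi_\ell(a)=\psi(\pi_\ell a)/\pi_\ell$. This divides the output by $\pi_L$, so we may assume $\kappa_\ell=1$ and $\gamma=\rho$. Write
\[
U^0_\ell=W^0_\ell,\qquad U^1_\ell=\Delta_\ell,\qquad m^0_\ell=s_\ell,\qquad m^1_\ell=r_\ell.
\]
Then $\|U_\ell^c\|_F^2\le m_\ell^c$, $\|U^0_\ell\|\le1$ and $\|U^1_\ell\|\le2$, and $W_\ell=U^0_\ell+U^1_\ell$ has norm at most $1$. Set
\[
K=\lceil\log_2(4/\rho)\rceil,\quad B=256L(K+1),\quad \nu_\ell^c(i)=Bm_\ell^c4^i,\quad \eta_i=\frac{2^{-i}}{300L},\quad\tau=\eta_K.
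\]
For $p>0$, the function $\psi_{\ell,p}(a)=\psi_\ell(\sqrt p\,a)/\sqrt p$ is $1$-Lipschitz and vanishes at $0$.

\subsection{The architecture}

For $0\le\ell<L$, the \emph{units} of layer $\ell$ are the triples $u=(c,k,t)$ with \emph{type} $c=c(u)\in\{0,1\}$, \emph{level} $0\le k\le K$, and $1\le t\le\nu^c_{\ell+1}(K-k)$. Layer $L$ has one unit, of type $0$ and level $K$. For an array $(b_v)$ indexed by the units of layer $\ell-1$, and for $0\le i\le K$, define
\[
\Avg_i[b_v]=\sum_{c:\,m^c_\ell>0}\ \sum_{k=0}^i\ \frac1{\nu^c_\ell(i-k)}\sum_{t=1}^{\nu^c_\ell(i-k)}b_{(c,k,t)}.
\]
A level-$k$ unit $u$ in layer $\ell\ge1$ has an edge, of weight $w_{uv}$, from each unit $v$ that appears in $\Avg_k$. These include the units that appear in $\Avg_{k-1}$.

Each unit produces an output $o_u$ as follows.
\begin{itemize}
\item A unit of layer $0$ has a Gaussian probe $\zeta_u$. It outputs $\langle\zeta_u,x\rangle$ if its level is $0$, and zero otherwise.
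\item A hidden unit ($1\le\ell<L$) of level $k$ computes $a_u^i=\Avg_i[w_{uv}o_v]$ for $i\in\{k-1,k\}$. It has two activations, and outputs $\phi_u^k(a_u^k)-\phi_u^{k-1}(a_u^{k-1})$. Terms with index $-1$ are omitted.
\item The unit of layer $L$ returns $\Avg_K[w_{uv}o_v]$, the value of the network.
\end{itemize}

\paragraph{Frozen part.} Independently draw the Gaussian probes of layer $0$, and a column probe $\zeta_u=e_J/\sqrt{p_J}$ for $W^0_{\ell+1}$ at each hidden type-$0$ unit of layer $\ell$. Both activations of such a unit are $\psi_{\ell,p_J}$. The output unit has $\zeta_u=1$. An edge into layer $\ell$ between two type-$0$ units has weight $\zeta_u^\top W^0_\ell\zeta_v$. None of this depends on $\Delta$.

\paragraph{Trainable part.} All other edges are trainable. Let $P$ be their number, and let $M=20\sqrt{PQ}$. Their weights range over $\tau\mathbb Z\cap[-M,M]$. An activation $\phi_u^i$ of a hidden type-$1$ unit ranges over the $\eta_i$-zigzags that have slope $1$ on every cell disjoint from $[-M,M]$. Let $\cG$ be the set of resulting functions.

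\begin{lem}[Size]\label{lem:size}
$\log|\cG|\le CD$.
\end{lem}
\begin{proof}
In hidden layer $\ell$ there are $Bm^c_{\ell+1}4^{K-k}$ units of type $c$ and level $k$. Each has at most $\frac43Bm_\ell^{c'}4^k$ edges from units of type $c'$. Sum over $k$, over $(c,c')\ne(0,0)$ and over layers, and include the output unit. Since $r_\ell\le s_\ell$,
\[
P\le\tfrac43(K+1)B^24^K\Bigl(r_L+\sum_{\ell<L}(s_{\ell+1}r_\ell+2r_{\ell+1}s_\ell)\Bigr)\le3(K+1)B^24^KQ\le\frac{CL^2Q}{\rho^2}\log^3\frac2\rho.
\]
A weight takes $O(\log(M/\tau))$ bits to specify. The activations of a hidden type-$1$ unit of level $k$ take $O(L2^k\log M)$ bits. That unit has at least $B4^k$ incoming edges, all trainable, so all activations together take $O(P\log M)$ bits. Finally, $\log(M/\tau)\le C\log(2LQ/\rho)$.
\end{proof}

\subsection{Approximation error}

Fix $f=f_{W^0+\Delta}\in\cF$. We first define a network $g^*$ that ignores the bound $M$. At each hidden type-$1$ unit of layer $\ell$, draw an independent column probe $\zeta_u=e_J/\sqrt{p_J}$ for $\Delta_{\ell+1}$, and set $\phi_u^i=[\psi_{\ell,p_J}]_{\eta_i}$. Give each trainable edge into layer $\ell$ the weight $\zeta_u^\top U_\ell^{c(v)}\zeta_v$, rounded toward zero to a multiple of $\tau$. These choices do not depend on the input.

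Now fix $\|x\|\le1$. Let $h_0=x$, $z_\ell=W_\ell h_{\ell-1}$ and $h_\ell=\psi_\ell(z_\ell)$; all have norm at most $1$. Evaluate $g^*$ at $x$. With $v$ ranging over layer $\ell-1$, put
\[
Z_\ell^i=\Avg_i\bigl[U_\ell^{c(v)}\zeta_v\,o_v\bigr]\in\R^{d_\ell},\qquad Y_\ell^i=\Avg_i\bigl[|o_v|\bigr].
\]
Both depend only on the probes of layers below $\ell$. By the choice of weights, a unit $u$ of layer $\ell$ satisfies
\begin{equation}\label{eq:round}
\bigl|\Avg_i[w_{uv}o_v]-\langle\zeta_u,Z_\ell^i\rangle\bigr|\le\tau Y_\ell^i.
\end{equation}

\begin{lem}[Error at every level]\label{lem:error}
For $1\le\ell\le L$ and $0\le i\le K$,
\[
\rms{Z_\ell^i-z_\ell}^2\le\frac\ell L\,4^{-i},\qquad\rms{Y_\ell^i}\le16.
\]
\end{lem}
\begin{proof}
We carry the following statement through the layers $0\le\ell<L$. There are random vectors $\bar H_\ell^i$ and $H_\ell^{c,i}$ in $\R^{d_\ell}$, determined by the probes of layers below $\ell$, with $H_\ell^{c,-1}=0$, such that
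\begin{gather}
o_u=\langle\zeta_u,H_\ell^{c,k}-H_\ell^{c,k-1}\rangle\quad\text{for each unit $u=(c,k,t)$ of layer $\ell$},\label{eq:I1}\\
\rms{\bar H^i_\ell-h_\ell}\le\sqrt{\ell/L}\;2^{-i},\qquad\rms{H_\ell^{c,i}-\bar H_\ell^i}\le22\eta_i\qquad(0\le i\le K).\label{eq:I2}
\end{gather}
For $\ell=0$, take $\bar H_0^i=H_0^{c,i}=x$. Assume the statement for layer $\ell-1$.

\emph{Step 1: differences between levels.} By \eqref{eq:I2}, $\rms{H_{\ell-1}^{c,k}-h_{\ell-1}}\le1.1\cdot2^{-k}$. Together with $\|h_{\ell-1}\|\le1$, this gives
\begin{equation}\label{eq:diff}
\rms{H_{\ell-1}^{c,k}-H_{\ell-1}^{c,k-1}}\le4\cdot2^{-k}\qquad(0\le k\le K).
\end{equation}
The probes of layer $\ell-1$ are independent of these vectors. By \eqref{eq:I1} and Lemma~\ref{lem:probe}, a level-$k$ unit $v$ of that layer has $\rms{o_v}\le4\cdot2^{-k}$. Hence $\rms{Y^i_\ell}\le2\sum_k4\cdot2^{-k}\le16$.

\emph{Step 2: bias and variance.} Condition on the probes below layer $\ell-1$. By \eqref{eq:I1} and Lemma~\ref{lem:probe}, the conditional mean of $Z^i_\ell$ telescopes to
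\[
\sum_cU^c_\ell H^{c,i}_{\ell-1}=W_\ell\bar H^i_{\ell-1}+\sum_cU_\ell^c\bigl(H^{c,i}_{\ell-1}-\bar H^i_{\ell-1}\bigr).
\]
This also holds when $r_\ell=0$, since then $U_\ell^1=0$. By \eqref{eq:I2} and $66\eta_i\le2^{-i}/(4L)$, the squared $L^2$ distance of this mean from $z_\ell$ is at most
\[
4^{-i}\Bigl(\sqrt{\tfrac{\ell-1}L}+\tfrac1{4L}\Bigr)^2\le4^{-i}\Bigl(\frac{\ell-1}L+\frac9{16L}\Bigr).
\]
The summands of $Z^i_\ell$ are conditionally independent. By Lemma~\ref{lem:probe} and \eqref{eq:diff}, the expected conditional variance is at most
\[
\sum_{c:\,m^c_\ell>0}\ \sum_{k=0}^i\frac{3m_\ell^c\cdot16\cdot4^{-k}}{Bm^c_\ell4^{i-k}}\le\frac{96(K+1)}B\,4^{-i}=\frac{6}{16L}\,4^{-i}.
\]
Adding the two bounds proves the lemma for layer $\ell$.

\emph{Step 3: passing through the activation.} Suppose $\ell<L$, and set $\bar H^i_\ell=\psi_\ell(Z^i_\ell)$. The first bound in \eqref{eq:I2} follows from Step 2.

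Fix $c$, and let $p$ be the sampling law of the column probe for $U^c_{\ell+1}$. The weights and activations of a type-$c$ unit are determined by its sampled index and by the lower probes. For $p_j>0$, let $\phi_j^i(a_j^i)$ be the level-$i$ value that such a unit would compute if its index were $j$. Define
\[
(H_\ell^{c,i})_j=\sqrt{p_j}\,\phi^i_j(a^i_j)\quad\text{if }p_j>0,\qquad (H_\ell^{c,i})_j=(\bar H^i_\ell)_j\quad\text{otherwise}.
\]
This vector depends only on lower probes, and \eqref{eq:I1} holds by construction.

Write $Z=Z^i_\ell$ and $Y=Y^i_\ell$. For $p_j>0$ we have $(\bar H^i_\ell)_j=\sqrt{p_j}\,\psi_{\ell,p_j}(Z_j/\sqrt{p_j})$, and \eqref{eq:round} gives $|a^i_j-Z_j/\sqrt{p_j}|\le\tau Y$. The function $\phi^i_j$ is $1$-Lipschitz, and it is either $\psi_{\ell,p_j}$ or its zigzag. Lemma~\ref{lem:zig} therefore gives
\[
|(H_\ell^{c,i}-\bar H^i_\ell)_j|\le\sqrt{p_j}\,(\tau Y+2\eta_i)+2\eta_i|Z_j|.
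\]
Since $\sum_jp_j=1$ and $\rms Z\le2$, we conclude that $\rms{H_\ell^{c,i}-\bar H_\ell^i}\le16\tau+6\eta_i\le22\eta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
By \eqref{eq:round} and Lemma~\ref{lem:error}, $\rms{g^*(x)-f(x)}\le2^{-K}+16\tau\le1.1\rho/4$. Thus $|g^*(x)-f(x)|\ge\rho$ with probability less than $0.08$.

Obtain $g\in\cG$ from $g^*$ as follows. Set to zero every trainable weight whose magnitude exceeds $M$, and reset to $1$ the zigzag slopes on cells disjoint from $[-M,M]$. By induction over the layers, $g(x)=g^*(x)$ unless, in $g^*$, a trainable weight or a preactivation of a hidden type-$1$ unit has magnitude above $M$.

By Lemma~\ref{lem:probe}, a trainable weight $w_{uv}$ in layer $\ell$ has second moment at most $m_\ell^{c(v)}$. This is at most $Q$: either it equals $r_\ell$, or it equals $s_\ell$ and $u$ has type $1$, which forces $r_{\ell+1}\ge1$. There are at most $2P$ relevant preactivations. Each has $L^2$ norm at most $3$, by \eqref{eq:round} and Lemma~\ref{lem:error}. Markov's inequality gives
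\[
\Pr[g(x)\ne g^*(x)]\le\frac{PQ+18P}{M^2}<0.05.
\]
The total failure probability is below $1/4$, and Lemma~\ref{lem:size} bounds $|\cG|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T=\lceil8\log(3n/\beta)\rceil$, and draw independent copies $\cG_1,\dots,\cG_T$ of $\cG$. Let $\cH$ consist of the majority votes of $\sign g_1,\dots,\sign g_T$ with $g_j\in\cG_j$, breaking ties toward $+1$. The learner runs the exponential mechanism on $\cH$. It is $\eps$-DP because $\cH$ is independent of the data. Put $u=\log(3|\cH|/\beta)$, so that $u\le CD\log(2n/\beta)$.

Fix $S$ and a function $f\in\cF$ attaining $e^*$. Draw $g_j\in\cG_j$ independently as in Theorem~\ref{thm:rep}. On an example with $yf(x)\ge\gamma$, Hoeffding's inequality shows that the vote errs with probability at most $e^{-T/8}\le\beta/(3n)$. Hence $\min_\cH\err_S\le e^*$ with probability at least $1-\beta/3$. By Lemma~\ref{lem:em}, outside a further event of probability $\beta/3$, the output has $\err_S(h)\le e^*+2u/(\eps n)$.

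Finally, fix $\cH$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\beta/3$ every $h\in\cH$ satisfies
\[
\err_\cD(h)\le\err_S(h)+\sqrt{2\err_S(h)\,u/n}+2u/n.
\]
Combining the three events and using $\eps\le1$ proves the theorem.
\end{proof}

\section{Proof of the Lower Bound}

Put $N=s$, $k=\lceil2/\eta\rceil$ and $\theta=\frac124^{-k}e^{-(k-1)}$. The constants $c_k,C_k>0$ depend only on $k$ and may change between occurrences. We write $\odot$ for the coordinatewise product, and $\chi_S(z)=\prod_{i\in S}z_i$.

\subsection{The hard distributions}

Fix an orthogonal $N\times N$ matrix $H$ such that
\begin{equation}\label{eq:H}
|b^\top Ha|\le m\sqrt{Cm\log N/N}
\end{equation}
for all $m\ge1$ and all $a,b\in\{0,\pm1\}^N$ with at most $m$ nonzero entries each. There are at most $(2N+1)^{2m}$ such pairs. By (F2) and a union bound, a Haar-distributed $H$ satisfies \eqref{eq:H} with positive probability when $C$ is large.

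Define a pair $(y,z)$ with $z\in\{\pm1\}^{kN}$ as follows. Draw a uniform sign $y$ and independent vectors $g_1,\dots,g_{k-1}\sim\mathcal N(0,I_N)$. Given these, draw independent signs $\sigma_{j,i}$ and $\sigma'_{j,i}$ with means $\sin(g_{j,i})$ and $\sin((Hg_j)_i)$. The blocks of $z$ are
\[
z_1=\sigma_1,\qquad z_j=\sigma'_{j-1}\odot\sigma_j\quad(1<j<k),\qquad z_k=y\,\sigma'_{k-1}.
\]

Let $t=\rho/\rho_0\in(0,1]$, where $\rho_0$ is fixed in Lemma~\ref{lem:net}, and let $R=\lceil r/t^2\rceil$. The secret is a uniformly random matrix $\mu\in[-\frac12,\frac12]^{kN\times R}$ with columns $\mu_a$. To draw an example from $\cD_\mu$, pick $a\in[R]$ uniformly, and a vector $\xi$ of independent signs with mean $\mu_a$. Independently draw $(y,z)$ as above and a uniform $u\in[-1,1]$. The example is $(X,y)$, where
\[
X=\frac1{\sqrt{k+2}}\Bigl(\frac{t}{\sqrt N}\,\xi\odot z,\ e_a,\ tu\Bigr),\qquad\|X\|\le1.
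\]

For $S,T\subseteq[N]$ and $g\sim\mathcal N(0,I_N)$, put $\Gamma(S,T)=\E\prod_{i\in S}\sin g_i\prod_{j\in T}\sin(Hg)_j$. For a set $S=(S_1,\dots,S_k)$ of coordinates of $z$, independence gives
\begin{equation}\label{eq:G}
G(S):=\E[y\chi_S(z)]=\mathbf 1\{|S_k|\text{ is odd}\}\prod_{j=1}^{k-1}\Gamma(S_j,S_{j+1}).
\end{equation}

\begin{lem}[A fine-tuned network predicts the label]\label{lem:net}
For some $\rho_0\in(0,1)$ depending only on $k$, there is a ReLU backbone of depth $k+1$, with the parameters of Theorem~\ref{thm:lower}, such that $\E_\mu\inf_{f\in\cF}\err^\rho_{\cD_\mu}(f)\le\frac12-\frac\theta8$. Updates of rank at most $R$ suffice.
\end{lem}
\begin{proof}
\emph{Step 1: Forrelation.} Let $v=\sign(\mu_a)\odot\xi\odot z$, with blocks $v_1,\dots,v_k$. After averaging over $\mu$, the signs $\sign(\mu_{a,i})\xi_i$ are independent with mean $1/4$, and they are independent of $(y,z)$. Define
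\[
b_1=v_1,\qquad b_j=v_j\odot Hb_{j-1},\qquad F=\mathbf 1^\top b_k/N.
\]
The product formula for sines gives $\Gamma(\{i\},\{j\})=e^{-1}\sinh H_{ji}$. Expand $F$, and use \eqref{eq:G} and $x\sinh x\ge x^2$:
\[
\E[yF]\ge4^{-k}e^{-(k-1)}\,\frac1N\sum_{i_1,\dots,i_k}\prod_{j<k}H_{i_{j+1}i_j}^2=2\theta.
\]

\emph{Step 2: clipping.} Let $\clip_A$ truncate each coordinate to $[-A,A]$, where $A=k3^{k/2}/\theta$. Put $\tilde b_1=v_1$, $\tilde b_j=v_j\odot\clip_A(H\tilde b_{j-1})$ and $\tilde F=\mathbf 1^\top\tilde b_k/N$. Since $\|\tilde b_j\|\le\sqrt N$, we have $|\tilde F|\le1$.

For $j<k$, the block $v_j$ is uniform and independent of the earlier blocks, because it contains the factor $\sigma_j$. A sum of independent signs with coefficients $c_l$ has fourth moment at most $3(\sum_l c_l^2)^2$. Since the rows of $H$ are unit vectors, Jensen's inequality and induction give $\E(Hb_j)_i^4\le3^j$. Hence $\E\|Hb_j-\clip_A(Hb_j)\|^2\le3^kN/A^2$. Clipping is a contraction, so
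\[
\|\tilde b_{j+1}-b_{j+1}\|\le\|\tilde b_j-b_j\|+\|Hb_j-\clip_A(Hb_j)\|.
\]
It follows that $\E|\tilde F-F|\le k3^{k/2}/A=\theta$, and so $\E[y\tilde F]\ge\theta$. The variable $yu$ is uniform on $[-1,1]$ and independent of $y\tilde F$. Therefore
\begin{equation}\label{eq:margin}
\Pr[y(\tilde F+u)<\theta/2]\le\frac{1+\theta/2-\E[y\tilde F]}2\le\frac12-\frac\theta4.
\end{equation}

\emph{Step 3: the network.} For a sign $\sigma$ and $w\in\R$,
\begin{equation}\label{eq:gate}
\sigma\clip_A(w)=\tfrac12\bigl(|w+A\sigma|-|w-A\sigma|\bigr).
\end{equation}
Both $|w|$ and $w$ are linear combinations of $\mathrm{ReLU}(w)$ and $\mathrm{ReLU}(-w)$. By homogeneity, we may ignore the factor $1/\sqrt{k+2}$ and carry every vector at scale $t/\sqrt N$.

Let $V$ have columns $t\sign(\mu_a)/\sqrt N$. The first hidden layer applies ReLU to the four vectors $\pm t(\xi\odot z)/\sqrt N\pm Ve_a$, and to $\pm tu$. By \eqref{eq:gate} with $A=1$, the vector $tv/\sqrt N$ is a linear function of this layer. For $2\le j\le k$, hidden layer $j$ computes $\tilde b_j$ by \eqref{eq:gate}, and carries forward $u$ and the unused blocks of $v$. The output layer returns $t(\tilde F+u)$.

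The only weights that depend on $\mu$ are four signed copies of $V$, which form $\Delta_1$. Thus $\Delta_1$ has rank at most $R$, and $\|\Delta_1\|_F^2=4kt^2R\le8kr$. By (F2) and $t^2R\le2N$, we have $\E\|\Delta_1\|\le C_k$. Every backbone matrix has at most $C_kN$ rows. It consists of at most $C_k$ nonzero blocks, each a bounded multiple of an identity matrix, of $H$, or of $\mathbf 1^\top/\sqrt N$. Its norm is therefore at most $C_k$.

Now divide every layer by a large constant that depends only on $k$. The backbone then has $\|W^0_\ell\|\le1$ and $\|W^0_\ell\|_F^2\le N$, and the update has $\|\Delta_1\|_F^2\le r$. By Markov's inequality, $\|W_1^0+\Delta_1\|\le1$ except with probability $\theta/8$. The output is $c_0t(\tilde F+u)$, where $c_0\in(0,1)$ depends only on $k$. Set $\rho_0=c_0\theta/2$, so that $\rho=c_0t\theta/2$. The lemma now follows from \eqref{eq:margin}.
\end{proof}

\subsection{Prediction requires information}

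\begin{lem}[Fourier decay]\label{lem:decay}
Let $\lambda=C\log N/N$ for a suitable absolute constant $C$. Then $G(\emptyset)=0$, and $G(S)^2\le2^{-|S|}$ for all $S$. If $|S|=m\le1/\lambda$, then $G(S)^2\le(m\lambda^{1-1/k})^m$.
\end{lem}
\begin{proof}
The first claim is immediate from \eqref{eq:G}. Both $g$ and $Hg$ have independent coordinates, and $\E\sin^2g_1\le\frac12$. Cauchy--Schwarz gives $\Gamma(S,T)^2\le2^{-|S|-|T|}$, which proves the second claim.

For the third, let $a,b$ be independent uniform sign vectors supported on $S,T\subseteq[N]$, and let $q=\max\{|S|,|T|\}\ge1$. Writing each sine in terms of complex exponentials gives
\[
|\Gamma(S,T)|=e^{-(|S|+|T|)/2}\,\bigl|\E[\chi_S(a)\chi_T(b)e^{-b^\top Ha}]\bigr|.
\]
Powers of $b^\top Ha$ below the $q$-th are orthogonal to $\chi_S(a)\chi_T(b)$. Moreover, $|b^\top Ha|\le(|S|+|T|)/2$. Taylor's theorem gives $|\Gamma(S,T)|\le\max|b^\top Ha|^q/q!$. By \eqref{eq:H} and $q!\ge(q/e)^q$, we get $\Gamma(S,T)^2\le(\lambda q)^q$.

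Now take $S=(S_1,\dots,S_k)$ of size $m$. Assign to each pair $(j,j+1)$ the block that lies farther from a fixed smallest block. This shows that $\sum_j\max\{|S_j|,|S_{j+1}|\}\ge(1-1/k)m$. If $\lambda m\le1$, then \eqref{eq:G} gives $G(S)^2\le(\lambda m)^{(1-1/k)m}\le(m\lambda^{1-1/k})^m$.
\end{proof}

\begin{lem}\label{lem:info}
Let $h$ be a classifier jointly distributed with $\mu$, and suppose $\E\err_{\cD_\mu}(h)\le\frac12-\frac\theta{16}$. If $N\ge C_k$, then $I(\mu;h)\ge c_kR\,(N/\log N)^{1-1/k}$.
\end{lem}
\begin{proof}
Draw a fresh example, so that $\E[yh(X)]\ge\theta/8$. Let $\pi$ be the density of $\xi$ given $(h,a)$, relative to the uniform law on the cube. Let $\mathrm{KL}(\pi)$ be its relative entropy. The vector $\xi$ is uniform given $a$, and the columns of $\mu$ are independent. Hence
\[
\E\,\mathrm{KL}(\pi)=I(\xi;h\mid a)\le\frac1R\sum_aI(\mu_a;h)\le\frac{I(\mu;h)}R.
\]
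Put $b=c_1\lambda^{-(1-1/k)}$, with $c_1>0$ small, and let $f=\pi\mathbf 1\{\pi\le e^b\}$. Under $\pi$, the positive part of $\log\pi$ has mean at most $\mathrm{KL}(\pi)+1$. So the mass removed is at most $(\mathrm{KL}(\pi)+1)/b$.

Since $0\le f\le e^b$ and $\E f\le1$, (F1) gives $\sum_Sw^{|S|}\hat f(S)^2\le e^{2bw}$ for $w\in[0,1]$. Taking $w=m/(2b)$ yields
\[
\sum_{|S|=m}\hat f(S)^2\le(2eb/m)^m\qquad(1\le m\le2b).
\]
Also $\sum_S\hat f(S)^2=\E f^2\le e^b$. For large $N$ we have $2b\le1/\lambda$, so Lemma~\ref{lem:decay} gives
\[
\sum_S\hat f(S)^2G(S)^2\le\sum_{m\ge1}(2ec_1)^m+e^b4^{-b}\le(\theta/16)^2,
\]
once $c_1$ is small and $N$ is large in terms of $k$.

Given $(h,a)$, let $\bar h:\{\pm1\}^{kN}\to[-1,1]$ be the average of $h(X)$ over $u$, as a function of $\xi\odot z$. The triple $(y,z,u)$ is independent of $(h,a,\xi)$. The part $f$ of $\pi$ therefore contributes $\sum_S\hat{\bar h}(S)\hat f(S)G(S)$ to $\E[yh(X)\mid h,a]$. By Cauchy--Schwarz, this is at most $\theta/16$. The remaining part contributes at most its mass. Averaging gives
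\[
\frac\theta8\le\frac\theta{16}+\frac{I(\mu;h)/R+1}b,
\]
which proves the lemma for large $N$.
\end{proof}

\subsection{Privacy limits information}

\begin{lem}\label{lem:priv}
Let $h$ be the output of a learner on $n$ examples from $\cD_\mu$, and let $\eps\le1$. If the learner is $\eps$-DP, then $I(\mu;h)\le\eps n$. If it is $(\eps,\delta)$-DP, then $I(\mu;h)\le4n^2\eps^2/R+16\delta n^2kN$.
\end{lem}
\begin{proof}
Under pure DP, the output laws on any two datasets are within a factor $e^{\eps n}$. This gives the first bound.

For the second, let $\omega_j=(a_j,\xi_j)$ be the part of example $j$ whose law depends on $\mu$. Treat the other variables as internal randomness. Then $h$ is $(\eps,\delta)$-DP in $(\omega_1,\dots,\omega_n)$. Its density $p_\mu$ is a finite mixture of fixed densities, with weights that are positive and polynomial in $\mu$.

Fix $\mu$. The score $\mathsf s(\omega)=\nabla_\mu\log\Pr_\mu[\omega]$ is supported on column $a$, where its entries are $\xi_i/(1+\mu_{a,i}\xi_i)$. Given $a$, these entries are independent and centred, with magnitude at most $2$ and variance at most $4/3$. Put
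\[
T(h)=\nabla_\mu\log p_\mu(h)=\E\Bigl[\sum_j\mathsf s(\omega_j)\Bigm|h\Bigr],\qquad J=\E\|T(h)\|^2=\sum_j\E\langle T(h),\mathsf s(\omega_j)\rangle.
\]
Fix $j$, and let $h'$ be the output after $\omega_j$ is replaced by an independent copy. Let $Z=\langle T(h),\mathsf s(\omega_j)\rangle$ and $Z'=\langle T(h'),\mathsf s(\omega_j)\rangle$. Both have magnitude at most $4nkN$. By independence, $\E Z'=0$ and $\E Z'^2\le4J/(3R)$. Applying privacy to the positive and negative parts gives
\[
\E Z\le\E Z'+(e^\eps-1)\E|Z'|+8\delta nkN\le2\eps\sqrt{J/R}+8\delta nkN.
\]
Summing over $j$ and solving for $J$ gives $J\le4n^2\eps^2/R+16\delta n^2kN$. Finally, apply (F3) to $\mu\mapsto p_\mu(h)$ and integrate over $h$. This yields $I(\mu;h)\le\E_\mu J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\alpha=\theta/16$ and the backbone of Lemma~\ref{lem:net}. The learner then has $\E\err_{\cD_\mu}(h)\le\frac12-\frac\theta{16}$. By Lemma~\ref{lem:info} and $1/k\le\eta/2$, we get $I(\mu;h)\ge c_kRs^{1-\eta}$ for all large $s$. Moreover,
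\[
\rho_0^2\,r/\rho^2\le R\le2r/\rho^2.
\]
Part (a) follows from the first bound of Lemma~\ref{lem:priv}. In part (b), the assumption on $\delta$ gives $\delta N\le2\eps^2/R$. The second bound of that lemma then gives $I(\mu;h)\le(4+32k)n^2\eps^2/R$, so $n\eps\ge c_kRs^{(1-\eta)/2}$. Finally, if $\rho=\rho_0$ then $R=r$, so the updates have rank at most $r$.
\end{proof}

\end{document}
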